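# A note on the minimax deconvolution of a density from mixtures with quadrant dependent errors

Claude

*Autonomous unpublished manuscript*

**Abstract** Independent signals, drawn from finite mixtures with known weights, are observed through additive errors that are independent of them. The errors are pairwise positive quadrant dependent and ordinary smooth of order $\delta$, and their covariances sum to $O(n^\theta)$. The target component has Besov smoothness $s$ and the other components have smoothness $t\le s$. For $t\ne\delta+1$, we show that dependence adds at most a term of order $(\rho_n/n^{1-\theta})^{s/(s+(\delta+1-t)_+)}$ to the mean integrated squared error, where $\rho_n$ is determined by the weights. A matching lower bound is proved under conditions on the weights, for error laws such as the Gamma and Laplace laws, and for $\mathbb L^2$-type balls if $t<0$. Measuring in random order removes $t$ and $\rho_n$ from the added term. We also give a lower bound for one fixed stationary error sequence, and an adaptive estimator for bounded, equally smooth components.

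**Keywords** Density deconvolution · Mixture · Dependent errors · Quadrant dependence · Minimax lower bound · Wavelets.

**2000 Mathematics Subject Classification** 62G07, 62G20.

## 1 Motivations

The observations are
$$Y_v=X_v+\epsilon_v,\qquad v\in\{1,\dots,n\},\quad n\ge2.\tag{1}$$
Each error $\epsilon_v$ has a known density $g$, ordinary smooth of order $\delta$. The signal $X_v$ has density
$$h_v=\sum_{d=1}^m w_d(v)f_d,$$
where the weights are known, nonnegative and sum to one, and $f_1,\dots,f_m$ are unknown densities supported in $[-\Omega,\Omega]$. One component $f_q$, of smoothness $s$, is to be estimated under the mean integrated squared error (MISE).

Chesneau (2010) studied pairwise positive quadrant dependent (PPQD) observations whose covariances sum to $O(n^\theta)$. His linear wavelet estimator attains $(\rho_n/n^{1-\theta})^{2s/(2s+2\delta+4)}$, against $(\rho_n/n)^{2s/(2s+2\delta+1)}$ for independent data. For the latter rate when $m=1$, see also Fan (1991). Much of the work on deconvolution under dependence puts the dependence in the signals and keeps the errors independent; see Masry (2003), Comte et al. (2008), Kulik (2008) and Thuy and Phuong (2023). Chesneau's model only asks the errors to be identically distributed. It therefore covers the opposite situation, in which independent specimens are measured by a drifting instrument.

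We determine how far his bound can be improved in that situation. **Throughout, the signals are independent of each other and of the vector of errors, and the errors are PPQD.** Let $t\in[-1/2,s]$ be the smoothness of the other components, where $t=-1/2$ means that they are arbitrary. For $t\neq\delta+1$, a new resolution level in Chesneau's estimator gives the rate
$$r_n=\Big(\frac{\rho_n}{n}\Big)^{\frac{2s}{2s+2\delta+1}}+\Big(\frac{\rho_n}{n^{1-\theta}}\Big)^{\frac{s}{s+(\delta+1-t)_+}}.\tag{2}$$
If the specimens are measured in random order and $s\ne\delta+1$, it gives
$$r_n^*=\Big(\frac{\rho_n}{n}\Big)^{\frac{2s}{2s+2\delta+1}}+n^{-(1-\theta)\min(1,\,s/(\delta+1))}.\tag{3}$$
Under the conditions of Theorem 3 on $g$, the weights and the Besov ball, no estimator improves on (2), and no order of measurement improves on (3). Thus the roughness of components that are not being estimated, which is harmless for independent errors, can determine the minimax exponent. We know of no earlier minimax lower bound for deconvolution with PPQD errors.

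The closest analogue is deconvolution with an error density estimated from $k$ auxiliary observations, which costs $k^{-\min(1,s/\delta)}$ (Neumann 1997; Johannes 2009). From that work we borrow the idea of trading a perturbation of the signal density against one of $g$. Here $g$ is known, so its perturbation must be random, average to zero, preserve quadrant dependence and create little covariance. The benefit of a random order parallels that of a random design in regression with dependent errors (Yang 2001).

Sections 2 and 3 fix the assumptions and the function classes, and Section 4 defines the estimators. The upper bounds are stated in Section 5 and the lower bounds in Section 6. All proofs are in Section 7.

## 2 Assumptions and notations

**Assumptions on the errors.** Fix $\theta\in[0,1)$ and $C_0>0$, and suppose that $g$ has a finite variance. Let $\mathcal E_n$ be the set of laws of $(\epsilon_1,\dots,\epsilon_n)$ with marginal density $g$ that are PPQD in the sense of Lehmann (1966),
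$$\mathbb P(\epsilon_v>x,\epsilon_{v'}>y)\ge\mathbb P(\epsilon_v>x)\mathbb P(\epsilon_{v'}>y),\qquad v\ne v',\quad x,y\in\mathbb R,$$
and that satisfy, for some numbers $b_0,\dots,b_{n-1}$,
$$\operatorname{Cov}(\epsilon_v,\epsilon_{v'})=b_{|v-v'|},\qquad\sum_{u=1}^{n-1}b_u\le C_0n^\theta.\tag{4}$$
Conditioning on the signals shows that $Y_1,\dots,Y_n$ are then PPQD, with the same covariances for $v\ne v'$. Their variances are bounded. Chesneau (2010) takes them equal, but uses only their boundedness.

A random vector is *associated* if any two bounded, coordinatewise nondecreasing functions of it have nonnegative covariance. Association implies PPQD. Nondecreasing functions of independent variables are associated (Esary et al. 1967).

**Order of measurement.** We also consider $Y_v=X_v+\epsilon_{\pi(v)}$, where $\pi$ is an observed permutation independent of the signals and errors. The *given order* is (1). The *random order* corresponds to a uniform $\pi$.

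**Assumptions on $g$.** Write $\mathcal Fh(x)=\int h(y)e^{-ixy}dy$. For some $c_*>0$ and $\delta>1$,
$$|\mathcal Fg(x)|\ge c_*(1+x^2)^{-\delta/2},\qquad x\in\mathbb R.\tag{5}$$

**Assumptions on the weights.** Let $w(v)=(w_1(v),\dots,w_m(v))^\top$ and suppose that $\Gamma_n=n^{-1}\sum_vw(v)w(v)^\top$ is invertible. Following Maiboroda (1996), let $a_q(v)$ be the $q$th coordinate of $\Gamma_n^{-1}w(v)$. Then
$$\frac1n\sum_{v=1}^na_q(v)h_v=f_q,\qquad\rho_n:=\frac1n\sum_{v=1}^na_q^2(v)=(\Gamma_n^{-1})_{qq}\ge1.\tag{6}$$
We set $\lambda_n=\rho_n/n^{1-\theta}$ and suppose that $\lambda_n\le1$.

**Further conditions.** The next two conditions are assumed only where stated.

**(G)** For every integer $k\ge0$, $|(\mathcal Fg)^{(k)}(x)|\le C_k(1+|x|)^{-\delta-k}$. Moreover, $g(x-y)\le Cg(x)$ for all $x\in\mathbb R$ and $y\in[0,\Omega]$.

**(W)** For some $C_1>0$ and $\theta'<1-\theta$,
$$\max_v|a_q(v)|\le C_1\sqrt{\rho_n},\qquad\max_d|(\Gamma_n^{-1})_{dq}|\le C_1\rho_n,\qquad\rho_n\le C_1n^{\theta'}.$$

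The Gamma densities of shape $\delta>1$, the Laplace densities and their convolutions satisfy (5) and (G). Condition (W) holds whenever the smallest eigenvalue of $\Gamma_n$ stays away from zero. It also allows $\rho_n\to\infty$. For example, with $m=2$, $n$ even and $w_1(v)=(1+(-1)^v\eta_n)/2$, one finds $a_1(v)=1+(-1)^v/\eta_n$ and $\rho_n=1+\eta_n^{-2}$.

## 3 Wavelets and Besov balls

**Besov balls.** Let $B^s_{p,r}(M)$ be the ball of radius $M$ in the Besov space on the whole line, with its Littlewood–Paley norm. Put $A_0=[-1,1]$ and $A_j=\{2^{j-1}<|x|\le2^j\}$ for $j\ge1$, and let $\|\cdot\|_{A_j}$ be the norm of $\mathbb L^2(A_j)$. We use the following standard facts (Triebel 1983). For real $t$,
$$\|h\|_{B^t_{2,\infty}}\asymp\sup_{j\ge0}2^{jt}\|\mathcal Fh\|_{A_j}.\tag{7}$$
For an integer $L>s>0$ and $T\ge1$,
$$\|h\|_{B^s_{p,r}}\le C\big(T^s\|h\|_p+T^{s-L}\|h^{(L)}\|_p\big).\tag{8}$$
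Convolution with an integrable function multiplies a Besov norm by at most the $\mathbb L^1$ norm of that function. If $h$ is supported in $[-\Omega,\Omega]$, $s>0$, $p\ge2$ and $t\le s$, then $\|h\|_{B^t_{2,\infty}}\le C\|h\|_{B^s_{p,r}}$.

From now on, $s>0$, $p\in[2,\infty]$, $r\in[1,\infty]$ and $t\in[-1/2,s]$, with $t=s$ if $m=1$. Let $\mathcal C(s,t)$ be the set of $m$-tuples of densities supported in $[-\Omega,\Omega]$ such that
$$f_q\in B^s_{p,r}(M),\qquad f_d\in B^t_{2,\infty}(M)\quad(d\ne q).$$
By (7), every density lies in $B^{-1/2}_{2,\infty}(M)$ once $M$ is large. The maximal risk of an estimator is
$$R_n(\widehat f)=\sup_{\mathcal C(s,t)}\ \sup_{\mathcal E_n}\ \mathbb E\int_{-\Omega}^{\Omega}(\widehat f-f_q)^2 .$$

**Wavelet basis.** Let $\phi$ be a Daubechies father wavelet whose mother wavelet has more than $s$ vanishing moments, and such that $|\mathcal F\phi(x)|\le C(1+|x|)^{-\upsilon}$ with $\upsilon>\delta+2$. Put $\phi_{j,k}=2^{j/2}\phi(2^j\cdot-k)$, and let $\Lambda_j$ be the set of $k$ for which the support of $\phi_{j,k}$ meets $[-\Omega,\Omega]$. No boundary correction is made. With $\alpha_{j,k}=\int f_q\phi_{j,k}$, we have on $\mathcal C(s,t)$ (Härdle et al. 1998)
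$$\Big\|f_q-\sum_{k\in\Lambda_j}\alpha_{j,k}\phi_{j,k}\Big\|_2\le C2^{-js}.\tag{9}$$

## 4 Estimators

Both estimators are built from
$$\widehat\Phi(x)=\frac1{n\mathcal Fg(x)}\sum_{v=1}^na_q(v)e^{-ixY_v}.$$

**Linear estimator.** Set
$$\widehat f=\sum_{k\in\Lambda_{j_0}}\widehat\alpha_{j_0,k}\phi_{j_0,k},\qquad\widehat\alpha_{j,k}=\frac1{2\pi}\int\overline{\mathcal F\phi_{j,k}}\,\widehat\Phi.\tag{10}$$
For the given order, $j_0$ is the smallest nonnegative integer with $2^{-2j_0s}\le r_n$. For the random order, $r_n^*$ replaces $r_n$. Apart from $j_0$, this is the estimator of Chesneau (2010).

**Thresholding estimator.** Let $J$ be the largest integer with $2^J\le\lambda_n^{-1/(2\delta+2)}$, and define $\widetilde f$ by
$$\mathcal F\widetilde f=\sum_{j=0}^J\widehat\Phi\,\mathbf 1_{A_j}\mathbf 1\{\|\widehat\Phi\|_{A_j}>4\sigma_j\},\qquad\sigma_j^2=\frac{\rho_n}{nc_*^2}\int_{A_j}(1+x^2)^\delta dx.\tag{11}$$
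Whole levels are kept or discarded, as in Kerkyacharian et al. (1996). This estimator uses $\theta$, but not $s$, $p$, $r$ or $M$.

## 5 Upper bounds

**Theorem 1** *Let $\widehat f$ be (10). There is a constant $C>0$ with the following properties.*

*(i) In the given order, if $t\ne\delta+1$, then $R_n(\widehat f)\le Cr_n$.*

*(ii) In the random order, if $s\ne\delta+1$, then $R_n(\widehat f)\le Cr_n^*$.*

*In the two excluded cases, the bounds hold with the second term of the rate multiplied by $\log n$.*

The gain comes from conditioning on the errors. The part of the noise that feels their dependence is multiplied by the Fourier transforms of the components, and so inherits their decay.

Chesneau (2010) asked whether thresholding can give adaptivity, the obstacle being the lack of concentration inequalities for PPQD variables. The same conditioning gives a positive answer in our setting for equally smooth components.

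**Theorem 2** *Consider the given order. Suppose that $t=s\ne\delta+1$ and $\max_v|a_q(v)|\le C_1\sqrt{\rho_n}$, and restrict $\mathcal C(s,s)$ to components bounded by $M$. Then the estimator (11) satisfies $R_n(\widetilde f)\le Cr_n$.*

## 6 Lower bounds

In this section, infima are taken over all estimators.

**Theorem 3** *Assume (G) and (W), and let $M$ be large enough. There is $c>0$ such that the following hold for all large $n$.*

*(i) Consider the given order. If $t<s$, suppose that $\max_vw_q(v)\le1-c_1$ for a constant $c_1>0$. If $t<0$, suppose also that $p=2$. Then $\inf_{\widehat f}R_n(\widehat f)\ge cr_n$.*

*(ii) For every law of the permutation $\pi$, $\inf_{\widehat f}R_n(\widehat f)\ge cr_n^*$.*

*Both bounds remain true if the errors are required to be associated. When $t\ge0$, the components may also be required to be bounded by $M$.*

Under the conditions of (i), Theorems 1 and 3 have three consequences.

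- If $\theta=0$, the rate for independent data is attainable if and only if $t\ge1/2$, whatever $\delta$ is.
- If $m=1$ and $s\ne\delta+1$, that rate is attainable if and only if
$$\theta\le\frac{\min(2s-1,\,2\delta+1)}{2s+2\delta+1}.$$
- In the dependence term, Chesneau's denominator $2s+2\delta+4$ becomes $2s+2\delta+3$ for arbitrary other components, $2s+2\delta+2$ for $t=0$, and $2\delta+2$ for $t=s<\delta+1$.

Some condition such as $w_q(v)\le1-c_1$ is needed. If the first $n/2$ signals all have density $f_q$, Theorem 1 applies to them with $m=1$, and $t$ plays no role. We leave open the logarithmic gap in the critical cases, and the sharpness of (2) when $t<0$ and $p>2$.

The error laws behind Theorem 3 depend on $n$ and are unknown to the statistician. The exponent $s/(\delta+1)$ does not rely on either feature.

**Theorem 4** *Assume (G) and let $\gamma>0$. There is a strictly stationary, ergodic and associated sequence $(\epsilon_v)_{v\in\mathbb Z}$, with marginal density $g$ and $b_u\le Cu^{-\gamma}$ for $u\ge1$, that has the following property. For all $s,t,p,r$, all large enough $M$ and any weights, there is $c>0$ such that, for all large $n$,*
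$$\inf_{\widehat f}\ \sup_{\mathcal C(s,t)}\mathbb E\int_{-\Omega}^\Omega(\widehat f-f_q)^2\ge c\,n^{-\gamma s/(\delta+1)}.$$
*The estimators may depend on the law of the whole error sequence.*

For $\gamma=1-\theta\in(0,1)$ and $s<\delta+1$, this bound is the second term of (3). For $m=1$, $s<1/2$ and $1<\gamma<(2\delta+2)/(2s+2\delta+1)$, it gives one known error process with summable covariances under which no estimator attains the rate for independent data.

## 7 Proofs

The positive constants $c$ and $C$ may change from line to line. They depend neither on $n$, nor on the scales $j$ and $T$, nor on the elements of $\mathcal C(s,t)$ and $\mathcal E_n$.

By (6), $\widehat\Phi-\mathcal Ff_q=S+D$, where
$$S(x)=\frac1{n\mathcal Fg(x)}\sum_va_q(v)\big(e^{-ixX_v}-\mathcal Fh_v(x)\big)e^{-ix\epsilon_{\pi(v)}},$$
$$D(x)=\frac1{n\mathcal Fg(x)}\sum_va_q(v)\mathcal Fh_v(x)\big(e^{-ix\epsilon_{\pi(v)}}-\mathcal Fg(x)\big).$$

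**Proposition 1** *In any order,*
$$\mathbb E\big(|S(x)|^2\mid\epsilon,\pi\big)\le\frac{\rho_n}{nc_*^2}(1+x^2)^\delta.\tag{12}$$
*In the given order,*
$$\mathbb E|D(x)|^2\le C\lambda_n(1+x^2)^{\delta+1}\sum_{d=1}^m|\mathcal Ff_d(x)|^2.\tag{13}$$
*In the random order,*
$$\mathbb E|D(x)|^2\le C(1+x^2)^\delta\Big(\frac{\rho_n}n+n^{\theta-1}x^2|\mathcal Ff_q(x)|^2\Big).\tag{14}$$

**Proof of Proposition 1.** Given $(\epsilon,\pi)$, the summands of $S$ are independent and centred. So (12) follows from (5) and (6).

Put $Z_v=e^{-ix\epsilon_v}-\mathcal Fg(x)$ and $y_v=a_q(v)\mathcal Fh_v(x)$. Lemma 3 of Newman (1980) states that
$$|\operatorname{Cov}(H_1(U),H_2(V))|\le\|H_1'\|_\infty\|H_2'\|_\infty\operatorname{Cov}(U,V)$$
for a positive quadrant dependent pair with finite variances and complex $C^1$ functions $H_1,H_2$. Hence $|\mathbb EZ_v\overline{Z_{v'}}|\le x^2b_{|v-v'|}$, including for $v=v'$. Since $2|y_vy_{v'}|\le|y_v|^2+|y_{v'}|^2$, (4) gives
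$$\mathbb E\Big|\sum_vy_vZ_v\Big|^2\le Cx^2n^\theta\sum_v|y_v|^2\le Cx^2n^{1+\theta}\rho_n\max_d|\mathcal Ff_d(x)|^2.$$
This proves (13).

In the random order, $\mathbb EZ_{\pi(v)}\overline{Z_{\pi(v')}}$ has the same real value $\varrho$ for all $v\ne v'$, and $|\varrho|\le\min(1,Cx^2n^{\theta-1})$. Therefore
$$\mathbb E\Big|\sum_vy_vZ_{\pi(v)}\Big|^2=(\mathbb E|Z_1|^2-\varrho)\sum_v|y_v|^2+\varrho\Big|\sum_vy_v\Big|^2.$$
Now $\sum_v|y_v|^2\le n\rho_n$ and $\sum_vy_v=n\mathcal Ff_q(x)$, which gives (14). □

**Proof of Theorem 1.** Since $\upsilon>\delta+2$, we can choose $\omega$ with $2\delta+3<\omega<2\upsilon-1$. Put $Z=S+D$. The Parseval identity for Fourier series gives
$$\sum_{k\in\mathbb Z}|\widehat\alpha_{j,k}-\alpha_{j,k}|^2=\frac{2^j}{2\pi}\int_0^{2\pi}\Big|\sum_{l\in\mathbb Z}\overline{\mathcal F\phi}(y+2\pi l)\,Z(2^j(y+2\pi l))\Big|^2dy.$$
By the Cauchy–Schwarz inequality with the summable weights $(1+|y+2\pi l|)^{\omega-2\upsilon}$, this is at most
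$$C\int(1+2^{-j}|x|)^{-\omega}|Z(x)|^2dx.$$
All components, including $f_q$, are bounded in $B^t_{2,\infty}$. So in the given order, (7), (9), (12) and (13) yield
$$R_n(\widehat f)\le C\Big(2^{-2j_0s}+\frac{\rho_n}n2^{j_0(2\delta+1)}+\lambda_n\sum_{i\ge0}\frac{2^{2i(\delta+1-t)}}{(1+2^{i-j_0})^{\omega}}\Big).$$
As $\omega>2(\delta+1-t)$, the sum is at most $C2^{2j_0(\delta+1-t)_+}$ if $t\ne\delta+1$. It is at most $C(j_0+1)\le C\log n$ otherwise. Since $2^{j_0}\asymp r_n^{-1/(2s)}$, part (i) follows.

In the random order, (14) gives the same inequality with $(n^{\theta-1},s)$ in place of $(\lambda_n,t)$. This proves (ii). □

**Proof of Theorem 2.** We use Theorem 1.1 of Klein and Rio (2005) in the following form. Let $\xi_v$ be independent centred elements of a separable Hilbert space, with $\|\xi_v\|\le B$ and $\sum_v\mathbb E|\langle\xi_v,y\rangle|^2\le V$ for every unit vector $y$. Then $N=\|\sum_v\xi_v\|$ satisfies
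$$\mathbb P(N\ge\mathbb EN+z)\le\exp\Big(-\frac{z^2}{2V+4B\,\mathbb EN+3Bz}\Big),\qquad z>0.$$
Apply it, given the errors, to the summands of $S$ in $\mathbb L^2(A_j)$, for $j\le J$. By (12), $\mathbb EN\le\sigma_j$. The bound on $a_q(v)$ and $2^J\le n^{1/4}$ allow $B\le C\sigma_j/\sqrt n\le C2^{-j}\sigma_j$. The bound $h_v\le M$ and the Plancherel theorem allow $V\le C2^{2j\delta}\rho_n/n\le C2^{-j}\sigma_j^2$. Thus $\mathbb P(\|S\|_{A_j}>(1+z)\sigma_j)\le e^{-c2^jz}$ for $z\ge1$, and
$$\sum_{j\le J}\mathbb E\big(\|S\|_{A_j}^2\mathbf 1\{\|S\|_{A_j}>2\sigma_j\}\big)\le C\sum_j\sigma_j^2e^{-c2^j}\le C\rho_n/n.$$

Let $e_j=\|\mathcal F\widetilde f-\mathcal Ff_q\|_{A_j}$. Whether level $j$ is kept or not, $e_j\le\|D\|_{A_j}+\|S\|_{A_j}+4\sigma_j$. If it is discarded, $e_j=\|\mathcal Ff_q\|_{A_j}$. If it is kept and $\|S\|_{A_j}\le2\sigma_j$, then $\|S\|_{A_j}\le\|\mathcal Ff_q+D\|_{A_j}$. Consequently
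$$e_j\le2\|D\|_{A_j}+\min\big(6\sigma_j,\|\mathcal Ff_q\|_{A_j}\big)+3\|S\|_{A_j}\mathbf 1\{\|S\|_{A_j}>2\sigma_j\}.$$
Together with (7) and (13), this gives
$$R_n(\widetilde f)\le C\Big(\sum_{j\ge0}\min(\sigma_j^2,2^{-2js})+\frac{\rho_n}n+\lambda_n\sum_{j\le J}2^{2j(\delta+1-s)}+2^{-2Js}\Big).$$
The first two terms are at most $C(\rho_n/n)^{2s/(2s+2\delta+1)}$. By the choice of $J$, the last two are at most $C\lambda_n^{\min(1,s/(\delta+1))}$. □

The lower bounds rest on three lemmas.

**Lemma 1** *Assume (G). Then $g$ is continuous, positive on $(0,\infty)$ and infinitely differentiable away from $0$, and all its derivatives decay rapidly at infinity. Moreover, for an integer $k>\delta$, $T\ge1$, $\kappa\in\{1,2\}$ and a smooth compactly supported $h$,*
$$\|g*h^{(k)}\|_\kappa\le CT^{-\delta}\big(T^k\|h\|_\kappa+\|h^{(k)}\|_\kappa\big).\tag{15}$$

**Proof of Lemma 1.** Write $g=\sum_{i\ge0}g_i$ using a smooth dyadic partition of the frequencies. Integration by parts and (G) give, for all $k$ and $L$,
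$$|g_i^{(k)}(x)|\le C_{k,L}2^{i(k+1-\delta)}(1+2^i|x|)^{-L}.$$
Summing over $i$ proves the continuity, smoothness and decay.

If $g$ vanished near $0$, it would be a Schwartz function, contrary to (5). So $g$ is positive at points arbitrarily close to $0$. The second part of (G) propagates positivity to the right of these points.

Finally, bound $\|g_i*h^{(k)}\|_\kappa$ by $C2^{i(k-\delta)}\|h\|_\kappa$ when $2^i\le T$, and by $C2^{-i\delta}\|h^{(k)}\|_\kappa$ otherwise. Summing gives (15). □

The next lemma hides a signed perturbation of $g$ inside an associated sequence.

**Lemma 2** *For $j$ in a finite or countable set, let $\overline G_j$ and $G_{j,v}$ be real, integrable and absolutely continuous functions. Suppose that $\sum_j\int\overline G_j<\infty$ and that, for every $v$,*
$$|G_{j,v}|\le\overline G_j,\qquad\int G_{j,v}=0,\qquad\sum_j\big(|G_{j,v}'|+|\overline G_j'|\big)\le g\quad\text{a.e.}$$
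*Let $(U_{j,v})_v$ and $(V_{j,v})_v$ be mutually independent Markov chains on $\{-1,1\}$ with uniform marginals. At each step, a chain of index $j$ is redrawn uniformly with probability $p_j\in[0,1]$ and otherwise keeps its value. Given the chains, let the $\epsilon_v$ be independent with densities*
$$g-\sum_j\Big(\frac{U_{j,v}+V_{j,v}}2\,\overline G_j'+\frac{U_{j,v}-V_{j,v}}2\,G_{j,v}'\Big).\tag{16}$$
*Then the $\epsilon_v$ have density $g$, are associated, and satisfy*
$$\operatorname{Cov}(\epsilon_v,\epsilon_{v'})=\frac12\sum_j\Big(\int\overline G_j\Big)^2(1-p_j)^{|v-v'|},\qquad v\ne v'.\tag{17}$$

**Proof of Lemma 2.** The function (16) is nonnegative, integrates to one and has expectation $g$. Its distribution function is
$$\int_{-\infty}^xg-\frac12\sum_j\Big(U_{j,v}(\overline G_j+G_{j,v})(x)+V_{j,v}(\overline G_j-G_{j,v})(x)\Big),$$
which is nonincreasing in every $U_{j,v}$ and $V_{j,v}$. The quantile transform therefore represents $\epsilon_v$ as a nondecreasing function of the chains and of an independent uniform variable.

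Each chain is itself a nondecreasing function of independent variables. Indeed, from state $x$ it moves to $1$ exactly when a fresh uniform variable exceeds $(1-(1-p_j)x)/2$. This proves association.

By integration by parts, the conditional mean of $\epsilon_v$ is $\mathbb E\epsilon_v+\frac12\sum_j(U_{j,v}+V_{j,v})\int\overline G_j$. Conditional independence gives (17). □

**Lemma 3** *Let $P_0,P_1$ be laws of the observations, with targets $f^0,f^1$. Suppose that $P_i\ge\eta Q_i$ for probability measures $Q_0,Q_1$ at total variation distance at most $1/2$. Then every estimator has MISE at least $\eta\|f^1-f^0\|_2^2/8$ under $P_0$ or under $P_1$.*

**Proof of Lemma 3.** The two losses always add up to at least $\|f^1-f^0\|_2^2/2$. Integrate this inequality against $\min(P_0,P_1)$, whose mass is at least $\eta/2$. □

We now introduce the test functions. Fix an even $C^\infty$ density $\chi$ supported in $[-\Omega/8,\Omega/8]$ with $\mathcal F\chi\ge0$; a convolution square will do. Then $\chi(0)>0$. For $T\ge1$ and $\ell\in\{1,1/T\}$, define the density
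$$\zeta(x)=\frac{\chi(x/\ell)(1+\cos Tx)}{\ell\,(1+\mathcal F\chi(\ell T))}.$$
By differentiation, and because $\mathcal F\zeta(x)\ge\mathcal F\chi(\ell(x-T))/4$,
$$\|\zeta^{(k)}\|_\kappa\le C_kT^k\ell^{1/\kappa-1}\quad(1\le\kappa\le\infty),\qquad\mathcal F\zeta\ge\tfrac18\ \text{ on }[T,T+c/\ell].\tag{18}$$
Moreover,
$$\|\zeta\|_{B^s_{p,r}}\le CT^s\ell^{1/p-1},\qquad\|\zeta\|_{B^t_{2,\infty}}\le CT^t\ell^{-1/2},\tag{19}$$
where the second bound requires $\ell=1/T$ if $t<0$. For positive smoothness, (19) follows from (8). For $t\le0$, it follows from (7) and $\|\mathcal F\zeta\|_{A_j}\le C\min(2^{j/2},\ell^{-1/2})$.

**Proof of Theorem 3.** Put $k_d=(\Gamma_n^{-1})_{dq}/\rho_n$ and $z_v=\sum_dk_dw_d(v)=a_q(v)/\rho_n$. By (6) and (W),
$$k_q=1,\qquad|k_d|\le C_1,\qquad\bar z:=\max_v|z_v|\le C_1\rho_n^{-1/2},\qquad\sum_vz_v^2=n/\rho_n.$$
We fix a large integer $L>s+2\delta$ first, and a small constant $c_0>0$ afterwards.

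*Step 1: the first term of the rates.* Take independent errors and $T=(n/\rho_n)^{1/(2s+2\delta+1)}$. By Lemma 1, both $\chi$ and $\chi*g$ are bounded away from zero on some interval $[-2\eta,2\eta]$. Let $\psi_1,\dots,\psi_K$, with $K\ge cT$, be translates of $c_0T^{-s}\chi^{(L)}(T\cdot)$ having disjoint supports in $[-\eta,\eta]$. For $\xi\in\{0,1\}^K$, set
$$f_d=\chi+k_d\sum_i\xi_i\psi_i.$$
These are bounded densities with $f_d\ge\chi/2$. By (8), they form an element of $\mathcal C(s,t)$.

If two values of $\xi$ differ only at $i$, the Kullback–Leibler divergence between the two samples is at most
$$2\sum_vz_v^2\int\frac{(\psi_i*g)^2}{\chi*g}.$$
By (15), the integral over $[-2\eta,2\eta]$ is at most $CT^{-2s-2\delta-1}$. Elsewhere, use $|\psi_i*g|\le C\chi*g$ and move the $L$ derivatives onto $g$. This bounds the rest of the integral by
$$CT^{-s-L-1}\int_{|x|\ge\eta}|g^{(L)}|\le CT^{-2s-2\delta-1}.$$
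The divergence is therefore bounded. Assouad's lemma (Tsybakov 2009, Theorem 2.12) then shows that every estimator of $\xi$ has maximal expected Hamming loss at least $cK$. Hence the minimax risk is at least $cK\|\psi_1\|_2^2\ge cT^{-2s}$, in any order of measurement.

*Step 2: two sets of components.* For a parameter $\beta>0$, put
$$\Psi=\beta T^{-L}\zeta^{(L-1)}(\cdot-\Omega/4),\qquad\psi=\Psi',\qquad\nu=C_1|\psi|.$$
These functions are supported in $[\Omega/8,3\Omega/8]$. We have $\int\Psi=\int\psi=0$ and $\|\psi\|_1\le C\beta$. We choose the parameters in one of two ways.

- *Case A: $t<\delta+1$.* Take $T=\lambda_n^{-1/(2(s+\delta+1-t))}$, with $\ell=1$ if $t\ge0$ and $\ell=1/T$ otherwise. Take $\beta=c_0T^{t-s}$ and $\mu=T^{-t}\ell^{1/2}/2\le1/2$. Set $\iota_d=1$ for every $d$, except that $\iota_q=0$ when $t<s$.
- *Case B: $t\ge\delta+1$.* Take $T=\ell=1$, $\beta=c_0\lambda_n^{1/2}$, $\mu=1/(1+\|\nu\|_1)$, and $\iota_d=1$ for every $d$.

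In both cases,
$$\beta\le c_0,\qquad\beta^2T^{-2\delta-2}=c_0^2\lambda_n.\tag{20}$$
For small $c_0$ we have $\|\nu\|_1\le1$, so $\alpha_d=1-\mu(\iota_d+\|\nu\|_1)$ is nonnegative. For $\tau\in\{0,1\}$, define
$$f_d^\tau=\alpha_d\chi+\mu\iota_d\zeta+\mu\,\zeta*(\nu+\tau k_d\psi).$$
Since $\nu\ge|k_d\psi|$, these are densities supported in $[-\Omega,\Omega]$. They are uniformly bounded when $\ell=1$. By (19),
$$\|f_q^\tau\|_{B^s_{p,r}}\le C+C\mu(\iota_q+\beta)T^s\ell^{1/p-1}\le C,\qquad\|f_d^\tau\|_{B^t_{2,\infty}}\le C+C\mu T^t\ell^{-1/2}\le C.$$
The first bound uses $p=2$ when $\ell\ne1$. Both tuples thus belong to $\mathcal C(s,t)$. By (18), the targets are separated:
$$\|f_q^1-f_q^0\|_2^2=\frac{\mu^2\beta^2}{2\pi}\int|x/T|^{2L}|\mathcal F\zeta(x)|^4dx\ge\frac{c\mu^2\beta^2}{\ell}\ge c\lambda_n^{s/(s+(\delta+1-t)_+)}.\tag{21}$$

*Step 3: the errors.* Put $\iota(v)=\sum_dw_d(v)\iota_d$ and $\alpha(v)=\sum_dw_d(v)\alpha_d$. Then $\iota(v)\ge c_1$, where we take $c_1=1$ if $t=s$. With $\nu^{*0}$ the unit mass at $0$, define the measures
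$$K_v=\sum_{i\ge0}(-1)^i\iota(v)^{-i-1}\nu^{*i},\qquad\overline K=\sum_{i\ge0}c_1^{-i-1}\nu^{*i}.$$
By (G), $g*\nu\le Cc_0g$. So for small $c_0$, the measure $\overline K$ has mass at most $2/c_1$ and $g*\overline K\le2g/c_1$. Also $|K_v|\le\overline K$, and the series telescopes to give
$$(\iota(v)\zeta+\zeta*\nu)*K_v=\zeta.\tag{22}$$
Set
$$G_v=z_v\,g*\Psi*K_v,\qquad\overline G=\bar z\,|g*\Psi|*\overline K.$$
Then $|G_v|\le\overline G$ and $\int G_v=0$. Both $|G_v'|$ and $|\overline G'|$ are at most $\bar z\,|g*\psi|*\overline K\le Cc_0g$.

For small $c_0$, Lemma 2 therefore applies with a single index $j$ and $p_j=0$. It gives associated errors whose covariance $b$ is the same for all pairs. By (15), (18) and (20),
$$b=\tfrac12\Big(\int\overline G\Big)^2\le C\rho_n^{-1}\beta^2T^{-2\delta-2}=Cc_0^2n^{\theta-1}.$$
So their law belongs to $\mathcal E_n$ when $c_0$ is small.

*Step 4: comparison.* Let $P_0$ be the law of the sample with components $(f_d^0)$ and these errors. Let $P_1$ be its law with components $(f^1_d)$ and independent errors.

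With probability $1/4$, the two constant chains satisfy $U=-1$ and $V=1$. The errors are then independent with densities $g+G_v'$. Hence $P_0\ge Q_0/4$, where $Q_0$ has independent coordinates with densities $h_v^0*(g+G_v')$, and
$$h_v^\tau=\alpha(v)\chi+\mu\big(\iota(v)\zeta+\zeta*\nu\big)+\tau\mu z_v\,\zeta*\psi.$$
By (22),
$$h_v^0*(g+G_v')-h_v^1*g=\alpha(v)\,\chi*G_v'.$$
In Case B, $\alpha(v)=0$, so $Q_0=P_1$. In Case A,
$$\|\chi*G_v'\|_1\le C\|\chi*\psi\|_1\le CT^{-L}\|\chi^{(L)}\|_1.$$
The total variation distance between $Q_0$ and $P_1$ is then at most $CnT^{-L}$. By (W), $T$ grows at least as a positive power of $n$, so this distance tends to zero if $L$ was chosen large enough. Lemma 3 and (21) give the second term of $r_n$. With Step 1, this proves (i).

*Step 5: an arbitrary order.* Repeat Steps 2–4 with $t$ replaced by $s$, with $k_d=z_v=1$ for all $d$ and $v$, and with $\rho_n$ replaced by $1$. The components are then all equal and bounded in $B^s_{p,r}$, so they still form elements of $\mathcal C(s,t)$. The function $G_v$ no longer depends on $v$. Both error laws are therefore exchangeable, and $\pi$ is independent of the sample and does not change its law. We obtain the second term of $r_n^*$. With Step 1, this proves (ii). □

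**Proof of Theorem 4.** We superpose perturbations at all dyadic frequencies, each evolving on its own time scale. Aggregation of this kind is a classical source of long memory (Granger 1980).

*Step 1: the process.* Let $g_0$ be the product of $g$ and a smooth cutoff that equals $1$ near $0$ and is supported in $[-\Omega/16,\Omega/16]$. By Lemma 1, $g-g_0$ is a Schwartz function. Hence $|\mathcal Fg_0(x)|\le C(1+|x|)^{-\delta}$. For $j\ge1$, define
$$\Psi_j(x+\Omega/4)=c_02^{-j}\chi(x)\sin(2^jx),\qquad\psi_j=\Psi_j',\qquad G_j=g_0*\Psi_j.$$
For every $L$, both $2^j|\mathcal F\Psi_j(x)|$ and $|\mathcal F\psi_j(x)|$ are at most $C_Lc_0(1+||x|-2^j|)^{-L}$. Fourier inversion gives
$$\|G_j\|_\infty\le C_2c_02^{-j(\delta+1)},\qquad\|G_j'\|_\infty\le C_2c_02^{-j\delta}.$$
Also $\int G_j=0$, and $G_j$ is supported in $I=[\Omega/16,7\Omega/16]$.

Let $\chi_1\ge0$ be smooth, equal to $1$ on $I$ and compactly supported in $(0,\infty)$. Put
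$$\overline G_j=C_2c_02^{-j(\delta+1)}\chi_1,\qquad n_j=2^{j(2\delta+2)/\gamma}.$$
The density $g$ is bounded away from zero on the support of $\chi_1$. So for small $c_0$, Lemma 2 applies with $G_{j,v}=G_j$ and $p_j=1/n_j$.

The resulting associated sequence is a fixed function of independent stationary mixing sequences, namely the chains and the uniform variables. It is thus stationary and ergodic. Since $n_j$ grows geometrically, (17) gives
$$b_u\le C\sum_jn_j^{-\gamma}e^{-u/n_j}\le Cu^{-\gamma}.$$

*Step 2: two densities.* Given $n$, let $j$ be the smallest index with $n_j\ge n$. Take $T=2^j$, $\ell=1$ and $\mu=T^{-s}$. Fix a smooth density $f_*$ supported in $[-\Omega,\Omega]$ and positive on $[0,\Omega/2]$. Set
$$f^\pm=(1-\mu)f_*+\mu\zeta\pm\mu\,\zeta*\psi_j.$$
The function $\zeta*\psi_j$ is uniformly bounded, has integral zero and is supported in $[0,\Omega/2]$. So $f^\pm$ are densities for large $n$, and by (19) they are bounded in $B^s_{p,r}$.

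Let $P_\pm$ be the law of the sample when every component equals $f^\pm$. For large $n$ we have $|\mathcal F\psi_j|\ge c$ on $[T,T+c]$. Hence, by (18),
$$\|f^+-f^-\|_2^2\ge cT^{-2s}\ge cn^{-\gamma s/(\delta+1)}.\tag{23}$$

*Step 3: comparison.* Let $E_\pm$ be the event that $U_{j,v}=\pm1$ and $V_{j,v}=\mp1$ for all $1\le v\le n$. Each has probability at least
$$\tfrac14(1-1/n)^{2(n-1)}\ge e^{-2}/4,$$
and is independent of the chains of index $i\ne j$. Given $E_\pm$ and those chains, the errors are independent with densities $g\mp G_j'+H_v$. Here $H_v$ collects the terms $i\ne j$ in (16). Expanding the convolutions gives
$$\begin{aligned}&f^+*(g-G_j'+H_v)-f^-*(g+G_j'+H_v)\\&\qquad=2\mu\,\zeta*\psi_j*(g-g_0+H_v)-2(1-\mu)\,g_0*\psi_j*f_*.\end{aligned}\tag{24}$$

For a fixed Schwartz function $h$, repeated integration by parts gives $\|\psi_j*h\|_1\le C_LT^{-L}$ for every $L$. This applies to $g-g_0$, $f_*$ and $\chi_1'$. For $i\ne j$, the compact supports and the bounds on the Fourier transforms give
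$$\|\psi_j*G_i'\|_1\le C\|\psi_i*\psi_j\|_\infty\le C\int|\mathcal F\psi_i\,\mathcal F\psi_j|\le C_L2^{-L\max(i,j)}.$$
Summing over $i$ shows that (24) has $\mathbb L^1$ norm at most $C_LT^{-L}$, uniformly in $v$ and in the values of the other chains.

Now average over those chains. The conditional laws $P_+(\cdot\mid E_+)$ and $P_-(\cdot\mid E_-)$ of the sample are at total variation distance at most $C_LnT^{-L}$. This tends to zero for $L>(2\delta+2)/\gamma$. Lemma 3 with $\eta=e^{-2}/4$ and (23) complete the proof. □
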